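# Risk-Averse Bayesian Games with an Unknown Type Distribution: Generic Stability and Sharp Finite-Sample Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Xu (2026) proposed two equilibrium models for risk-averse players who learn their type distribution from $T$ observations. One nests an epistemic and an aleatoric risk measure (BNE-RABL), and the other uses the Bayesian predictive distribution (BNE-BPD). Under a dominance condition and an assumed posterior rate, they showed that in the regular case both equilibria lie within $O(T^{-1/2})$ of the oracle equilibrium, and hence of each other. We determine the sharp rates for every law-invariant convex epistemic risk measure. Up to constants, the worst-case discrepancy between the models is $T^{-1}$ plus the epistemic risk of a centered truncated Gaussian of scale $T^{-1/2}$. This gives $T^{-1}$ for the expectation and the entropic risk measure, and $T^{-1/2}$ for CVaR. The discrepancy bound needs a smoothness condition on the aleatoric risk, which cannot be dropped. We also replace dominance by a stability property that allows multiple equilibria, and prove that it holds for an open dense set of smooth games with action constraints.

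**Keywords.** Bayesian Nash equilibrium, Bayesian learning, risk measure, generic stability, finite-sample bounds

## 1 Introduction

In a Bayesian game, each player chooses an action knowing its own type and a probability model for its rivals' types (Harsanyi, 1967). When that model is estimated from data, the player faces epistemic uncertainty about its parameter as well as aleatoric uncertainty about the types. Tao and Xu (2026), cited below as [TX], study two ways to evaluate these risks. The Bayesian Nash equilibrium among risk-averse Bayesian learners (BNE-RABL) applies a separate risk measure to each. The equilibrium based on Bayesian predictive distributions (BNE-BPD) integrates the parameter out and is cheaper to compute.

Theorems 6.1 and 6.2 of [TX] bound the distance from each equilibrium to the oracle equilibrium, in which the parameter is known. In the regular case the rate is $T^{-1/2}$. The triangle inequality then gives the same rate for the discrepancy between the models (their Corollary 6.1), although their experiments suggest faster decay. These theorems assume a posterior convergence rate and a bounded-weight formula for the gradients of the risk measures. They also assume that own-action effects dominate cross-player effects. This forces uniqueness, and it becomes more restrictive as risk aversion grows. The stability theory of Su and Xu (2025) for risk-neutral games is likewise developed in a contraction framework.

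For a single decision maker, Wu et al. (2018) derive limit laws for the objective and optimal values under four epistemic risk functionals. They find a bias of order $T^{-1/2}$ for VaR and CVaR, and none at that order for the mean and mean-variance. This reflects the distinction between first- and second-order risk aversion (Segal and Spivak, 1990). We need to compare equilibrium strategies, uniformly over types, at a finer scale. The paper makes three contributions.

**(a) Convergence without dominance.** We require only a local stability property of the oracle game, and we measure errors by the Hausdorff distance between equilibrium sets. Dominance implies stability (Proposition 3.1). Stability also holds for generic smooth games, however strong the interaction or the risk aversion (Theorem 3.1).

**(b) Finite-sample rates for every epistemic risk measure.** Let $G_T$ be an $N(0,1/T)$ variable conditioned to lie in $[-1,1]$. At a fixed confidence level, Theorem 4.2 gives
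$$
\text{BPD error}\le \frac{C}{\sqrt T},\qquad
\text{RABL error}\le \frac{C}{\sqrt T}+\rho^{\rm ep}(CG_T),\qquad
\text{discrepancy}\le \frac CT+\rho^{\rm ep}(CG_T).
$$
The epistemic measure $\rho^{\rm ep}$ need not be differentiable, and the posterior rate is derived from conditions on the model. Only the third bound uses a smoothness assumption on the aleatoric risk that [TX] does not make. That assumption holds in their linear-demand experiment.

**(c) Matching lower bounds.** A single game attains all three bounds, up to constants, for every $\rho^{\rm ep}$ (Theorem 5.1). Without the smoothness assumption, no exponent above $1/2$ is valid for the discrepancy (Proposition 5.1).

Section 2 sets up the model, and Section 3 treats existence and stability. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses price competition, and Section 7 concludes.

## 2 Preliminaries

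### 2.1 Risk measures

All risk measures act on bounded losses on a nonatomic probability space. They are monotone, cash invariant, convex and law invariant, with $\rho(0)=0$. We write $\rho_P(X)$ when $X$ is evaluated under the law $P$. Such a measure is 1-Lipschitz in the supremum norm, and $C\rho(X)\le\rho(CX)$ for $C\ge1$.

Write $X\le_{\rm cx}X'$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(X')$ for all convex $\varphi$. It is known (Jouini et al., 2006; Föllmer and Schied, 2011, Section 4.5) that
$$
X\le_{\rm cx}X'\ \Longrightarrow\ \rho(X)\le\rho(X'). \tag{2.1}
$$
In particular, $\rho(X)\ge\mathbb EX$.

An optimized certainty equivalent (OCE; Ben-Tal and Teboulle, 2007) has the form
$$
\rho_P(X)=\min_{s\in\mathbb R}\{s+\mathbb E_P\,\ell(X-s)\},
$$
where $\ell:\mathbb R\to\mathbb R$ is convex and nondecreasing, $\ell(0)=0$ and $\ell(x)\ge x$. The expectation, CVaR and the entropic risk measure are OCEs.

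### 2.2 The game and its equilibria

Player $i\in\{1,\dots,n\}$ has a type $\theta_i\in\Theta_i\subset\mathbb R^{d_i}$, an action $a_i\in\mathcal A_i\subset\mathbb R^{n_i}$ and a loss $c_i(a_i,a_{-i},\theta_i,\theta_{-i})$. Let $\mathcal F$ be the set of profiles of measurable strategies $f_i:\Theta_i\to\mathcal A_i$, with norm $\|f\|=\max_i\sup_{\theta_i}|f_i(\theta_i)|$. Let $\mathcal C\subset\mathcal F$ consist of the continuous profiles.

The type profile has density $p(\theta;\zeta^*)$, which belongs to a jointly measurable family indexed by $\zeta\in\mathcal Z$. The marginal densities are $p_i(\theta_i;\zeta)$. For fixed $i$ and $\theta_i$, let $P_\zeta$ be the conditional law of $\theta_{-i}$, and put
$$
P_*=P_{\zeta^*},\qquad l_\zeta=\frac{p_i(\theta_i;\zeta)}{p_i(\theta_i;\zeta^*)}.
$$
If player $i$ holds the belief $\mu_i$ on $\mathcal Z$, its conditional predictive law is $\nu=\mathbb E_{\mu_i}[l_\zeta P_\zeta]/\mathbb E_{\mu_i}[l_\zeta]$. Define
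$$
r_i(a,f,\theta_i,P)=\rho^{\rm al}_{i,P}\big(c_i(a,f_{-i}(\theta_{-i}),\theta_i,\theta_{-i})\big).
$$
The oracle, RABL and BPD objectives are
$$
v_i^*=r_i(a,f,\theta_i,P_*),\qquad
v_i^{\rm R}=\rho^{\rm ep}_{i,\mu_i}\big(r_i(a,f,\theta_i,P_\zeta)\big),\qquad
v_i^{\rm B}=r_i(a,f,\theta_i,\nu).
$$
As in the comparison in [TX], the BPD player uses its aleatoric risk measure. A profile $f\in\mathcal F$ is an equilibrium if $f_i(\theta_i)$ minimizes the objective over $a\in\mathcal A_i$ for all $i$ and $\theta_i$. The three equilibrium sets are $\mathcal E^*$, $\mathcal E^{\rm R}$ and $\mathcal E^{\rm B}$.

We write $\|P-Q\|_1$ for the $L^1$ distance between densities.

**Assumption 2.1.** The following hold for each $i$.

(a) $\Theta_i$ and $\mathcal A_i$ are compact and convex, with nonempty interiors.

(b) $c_i$ is continuous and $M_i$-strongly convex in $a_i$. We put $M=\min_iM_i>0$.

(c) $p_i$ is positive, bounded and continuous in $\theta_i$. The map $\theta_i\mapsto P_\zeta$ is continuous in $\|\cdot\|_1$, uniformly in $\zeta$.

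(d) There is $L\ge1$ such that, for all $f$, $\theta_i$ and all laws $P,Q$ with densities, the function $a\mapsto r_i(a,f,\theta_i,P)-r_i(a,f,\theta_i,Q)$ has supremum norm and Lipschitz constant at most $L\|P-Q\|_1$.

Condition (d) takes the place of gradient regularity of the aleatoric measure in [TX]. It holds for every OCE, including CVaR, with no condition on the distribution of the loss.

**Lemma 2.1.** *If $\rho_i^{\rm al}$ is an OCE and $c_i$ is bounded and uniformly Lipschitz in $a_i$, then Assumption 2.1(d) holds.*

**Proof.** Let $|c_i|\le\bar c$ and $\bar\omega=\ell'_+(2\bar c)$. Suppose first that $\ell\in C^1$. For $|X|\le\bar c$, choose a minimizer $s_P\in[-\bar c,\bar c]$ and put $\omega_P=\ell'(X-s_P)\in[0,\bar\omega]$. Then $\mathbb E_P\omega_P=1$, and $V\mapsto\mathbb E_P[\omega_PV]$ is a subgradient of $\rho_P$ at $X$.

Since $\ell'$ is monotone, $\omega_P-\omega_Q$ has constant sign. Hence
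$$
\mathbb E_P|\omega_P-\omega_Q|=|\mathbb E_Q\omega_Q-\mathbb E_P\omega_Q|\le\bar\omega\|P-Q\|_1 .
$$
The two subgradients therefore differ in norm by at most $2\bar\omega\|P-Q\|_1$. Integrating along segments shows that $\rho_P-\rho_Q$ has this Lipschitz constant on $\{|X|\le\bar c\}$. It also vanishes at $X=0$, so (d) follows.

For general $\ell$, replace $\ell(x)-x$ by its Moreau envelopes. These give admissible $C^1$ functions that converge locally uniformly to $\ell$ and do not increase $\bar\omega$. ∎

### 2.3 Notation

The Hausdorff distance induced by $\|\cdot\|$ is $\mathbb H$. Gradients without a subscript are taken in the player's own action. We put
$$
D_i(a,f,\theta_i,P)=r_i(a,f,\theta_i,P)-r_i(a,f,\theta_i,P_*),\qquad
\pi_T(A)=\max_i\rho_i^{\rm ep}(AG_T).
$$
Positive constants $c,C$ may change from line to line. They may depend on the game, the parametric family and the priors. They never depend on $T$, the current beliefs or the epistemic risk measures.

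## 3 Existence and stability of equilibria

### 3.1 Existence

We first record that a Lipschitz perturbation affects a minimizer in the same way as a linear one.

**Lemma 3.1.** *Let $u$ be continuous and $M$-strongly convex on $\mathcal A_i$, and let $k$ be $\tau$-Lipschitz. If $\bar a$ minimizes $u+k$, then it minimizes $u+\langle y,\cdot\rangle$ for some $|y|\le\tau$. Moreover, $|\bar a-\arg\min u|\le\tau/M$.*

**Proof.** The point $\bar a$ also minimizes $u+\tau|\cdot-\bar a|$. The subdifferential sum rule gives $y$, and strong monotonicity of the subdifferential gives the distance bound. ∎

Let $\Psi^*,\Psi^{\rm R},\Psi^{\rm B}$ be the three best-response maps. The next lemma follows the Schauder argument of Meirowitz (2003) and [TX, Section 5].

**Lemma 3.2.** *Under Assumption 2.1, each of these maps is continuous from $\mathcal F$ to $\mathcal C$ and has relatively compact range. The three equilibrium sets are nonempty and compact, and*
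$$
\|f^k-\Psi^*f^k\|\to0\quad\Longrightarrow\quad\operatorname{dist}(f^k,\mathcal E^*)\to0. \tag{3.1}
$$

**Proof.** The risk measure axioms preserve $M_i$-strong convexity. The map $\theta_i\mapsto\nu$ is continuous by dominated convergence. Assumption 2.1 therefore makes each objective uniformly continuous in $(a,f,\theta_i)$.

The minimizers $a,a'$ of two $M$-strongly convex functions $u,u'$ satisfy $M|a-a'|^2\le2\|u-u'\|_\infty$. Thus best responses are uniformly continuous in $(f,\theta_i)$. The Arzelà–Ascoli and Schauder theorems give the first assertions, and (3.1) follows by extracting convergent subsequences. ∎

### 3.2 Stability of the oracle game

Let $y=(y_i)$ be a profile of bounded functions $y_i:\Theta_i\to\mathbb R^{n_i}$, not necessarily measurable. Call $f\in\mathcal F$ a *$y$-equilibrium* if $f_i(\theta_i)$ minimizes $v_i^*(\cdot,f,\theta_i)+\langle y_i(\theta_i),\cdot\rangle$ for all $i$ and $\theta_i$.

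**Definition 3.1.** The oracle game is *stable* if the following hold.

(a) There are $\kappa_0,\delta_0>0$ such that $\|f-f'\|\le\kappa_0\|y-y'\|$ whenever $f$ is a $y$-equilibrium, $f'$ is a $y'$-equilibrium, and $\|y\|,\|y'\|,\|f-f'\|\le\delta_0$.

(b) For each $f^*\in\mathcal E^*$ and $\delta>0$, every continuous map $\mathcal C\to\mathcal C$ that has relatively compact range and is uniformly close enough to $\Psi^*$ has a fixed point within $\delta$ of $f^*$.

Condition (a) is modeled on strong regularity (Robinson, 1980). Condition (b) says that the equilibria are essential in the sense of Fort (1950). Neither involves the beliefs or the epistemic measures.

**Proposition 3.1.** *Let Assumption 2.1 hold. Suppose that $v_i^*$ is differentiable in $a$ and*
$$
|\nabla v_i^*(a,f,\theta_i)-\nabla v_i^*(a,f',\theta_i)|\le M_i\sum_{j\ne i}\Gamma_{ij}\|f_j-f_j'\|_\infty ,
$$
*where $\Gamma\ge0$ has spectral radius below one. Then the oracle game is stable.*

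**Proof.** For a $y$-equilibrium $f$ and a $y'$-equilibrium $f'$, put $x_i=\|f_i-f_i'\|_\infty$. Lemma 3.1 gives $x_i\le(\Gamma x)_i+\|y-y'\|/M_i$. Since $(I-\Gamma)^{-1}\ge0$, condition (a) holds globally and $\mathcal E^*$ is a singleton. Schauder's theorem and (3.1) then give (b). ∎

The hypothesis is the dominance condition of [TX] at the point-mass belief on $\zeta^*$, as used in the proof of their Theorem 6.1(ii).

**Lemma 3.3.** *Let Assumption 2.1 hold and let the oracle game be stable. If $v_i^{\rm R}-v_i^*$ is $\tau$-Lipschitz in $a$ for all $i,f,\theta_i$, then $\mathbb H(\mathcal E^{\rm R},\mathcal E^*)\le C\tau$. The same holds with ${\rm B}$ in place of ${\rm R}$.*

**Proof.** The action sets are bounded, so we may take $\tau$ small. By Lemma 3.1, $\Psi^{\rm R}$ is uniformly within $\tau/M$ of $\Psi^*$, and each $f\in\mathcal E^{\rm R}$ is a $y$-equilibrium with $\|y\|\le\tau$. By (3.1), $f$ is within $\delta_0$ of some $f^*\in\mathcal E^*$. Condition (a) improves this distance to $\kappa_0\tau$.

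Conversely, $\mathcal E^*$ is compact and $\delta_0$-separated, hence finite. For small $\tau$, condition (b) places a point of $\mathcal E^{\rm R}$ within $\delta_0$ of each of its elements, and (a) applies again. ∎

### 3.3 Generic stability without a dominance condition

Call the game *smooth* if, for every $i$:

- $c_i$ has derivatives up to order three in the action profile, and they are continuous in actions and types;
- $\rho_i^{\rm al}$ is the expectation, or an OCE with $\ell\in C^3$ and $\ell''>0$.

Let $Y=\prod_iC(\Theta_i;C^2(\mathcal A_i))$, normed by the largest supremum norm of the values, gradients and Hessians. For $b\in Y$ with $\|b\|<M/2$, *game $b$* is the game with losses $c_i+b_i(a_i,\theta_i)$. It still satisfies Assumption 2.1, with $M/2$ in place of $M$. Define $R$ on $\mathcal F$ by $(Rf)_i(\theta_i)=v_i^*(\cdot,f,\theta_i)$.

**Lemma 3.4.** *For a smooth game satisfying Assumption 2.1, $R$ maps $\mathcal F$ into $Y$, and the following hold.*

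*(i) The sets $R(\mathcal F)$ and $\{(Rf-Rg)/\|f-g\|:f\ne g\}$ are relatively compact in $Y$.*

*(ii) For each $f$ there is a bounded linear map $J_f:\prod_iL^\infty(\Theta_i;\mathbb R^{n_i})\to Y$ with the following property. If $f^k,g^k\to f$ uniformly and $(f^k-g^k)/\varepsilon_k\to u$ boundedly and almost everywhere, then $(Rf^k-Rg^k)/\varepsilon_k\to J_fu$ in $Y$.*

**Proof.** For an OCE with $\ell''>0$, the minimizer $s=s(a,f,\theta_i)$ solves $\mathbb E_{P_*}\ell'(c_i-s)=1$, and $\ell''$ is bounded below on the relevant compact interval. Implicit differentiation and Assumption 2.1(c) show that $s$ and its first two $a$-derivatives are bounded and uniformly continuous in $(a,f,\theta_i)$. The same holds for $v_i^*$ and, uniformly in $\theta_{-i}$, for $\ell'(c_i-s)\nabla_{a_{-i}}c_i$. For the expectation, take $\ell'\equiv1$. Define
$$
(J_fu)_i(a,\theta_i)=\mathbb E_{P_*}\big[\ell'(c_i-s)\langle\nabla_{a_{-i}}c_i,u_{-i}(\theta_{-i})\rangle\big].
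$$
Then $f\mapsto J_f$ is continuous in operator norm. By Arzelà–Ascoli, $\{J_fu:f\in\mathcal F,\|u\|\le1\}$ is relatively compact in $Y$. The envelope theorem gives
$$
Rf-Rg=\int_0^1J_{g+t(f-g)}(f-g)\,dt .
$$
Closed convex hulls of compact sets are compact and $\mathcal F$ is bounded, so (i) follows.

If $u^k\to u$ boundedly and almost everywhere, then $J_fu^k\to J_fu$ pointwise by dominated convergence, and in $Y$ by compactness. Together with the last display, this gives (ii). ∎

The next proof follows the strategy of Smale (1965) and Harsanyi (1973). There is an additional difficulty: when constraints bind for some types, best responses need not be differentiable in the supremum norm. We first perturb the game so that the troublesome types form a null set at all relevant solutions simultaneously.

**Theorem 3.1.** *Consider a smooth game satisfying Assumption 2.1. Suppose that the projection $\operatorname{pr}_i$ onto each $\mathcal A_i$ is $C^1$ outside a closed Lebesgue-null set $E_i$. Then game $b$ is stable for all $b$ in an open dense subset of $\{b\in Y:\|b\|<M/2\}$.*

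The condition on $\mathcal A_i$ holds for all semialgebraic convex sets, including boxes, polytopes and balls.

**Proof.** *Step 1: differentiability of best responses.* Let $O_i=\{u\in C^2(\mathcal A_i):\nabla^2u\succ(M/2)I\}$, and let $\beta_i(u)$ be the minimizer of $u\in O_i$. By Lemma 3.1, $\beta_i$ is $(2/M)$-Lipschitz. Let $O\subset Y$ be the open set of $h$ with $h_i(\theta_i)\in O_i$ for all $i,\theta_i$. Put
$$
(Bh)_i(\theta_i)=\beta_i(h_i(\theta_i)),\qquad K=R\circ B .
$$
The oracle equilibria of game $b$ are exactly the profiles $Bh$ with $h-Kh=b$.

The point $z(u)=\beta_i(u)-\nabla u(\beta_i(u))$ is the unique solution of
$$
\nabla u(\operatorname{pr}_iz)+z-\operatorname{pr}_iz=0, \tag{3.2}
$$
and $\beta_i(u)=\operatorname{pr}_iz(u)$. The set $\Sigma_i=\{u\in O_i:z(u)\in E_i\}$ is closed in $O_i$.

For $u\notin\Sigma_i$, the $z$-derivative in (3.2) is $HS+I-S$. Here $H\succ0$, and $S=\operatorname{pr}_i'(z)$ is symmetric with $0\preceq S\preceq I$. If $(HS+I-S)x=0$, pairing with $Sx$ gives $Sx=0$, and then $x=0$. By the implicit function theorem, $\beta_i$ is $C^1$ outside $\Sigma_i$.

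Call $h$ *nondegenerate* if
$$
N(h):=\sum_i\operatorname{Leb}\{\theta_i:h_i(\theta_i)\in\Sigma_i\}=0 .
$$
For such $h$, define $(B_h'v)_i(\theta_i)=\beta_i'(h_i(\theta_i))v_i(\theta_i)$ almost everywhere, and put $K_h'=J_{Bh}B_h'$. Lemma 3.4(ii) gives
$$
\varepsilon_k\to0,\quad\frac{h^k-h}{\varepsilon_k}\to v
\quad\Longrightarrow\quad
\frac{Kh^k-Kh}{\varepsilon_k}\to K_h'v. \tag{3.3}
$$

By Lemma 3.4(i), the difference quotients of $K$ lie in a compact set. On compact subsets of $Y$, the identity is uniformly approximable by finite-rank operators: dilate about an interior point of $\mathcal A_i$, mollify, replace the convolution by a Riemann sum, and use a partition of unity in $\theta_i$. We can therefore fix a finite-rank operator $Q$, with range $W$, such that $(I-Q)K$ is $\frac12$-Lipschitz on $O$. By (3.3), $\|(I-Q)K_h'\|\le\frac12$.

*Step 2: removing degeneracy.* Fix $b^0$ and $\delta>0$ with $\|b^0\|+2\delta<M/2$. Let $U$ be the open $\delta$-ball about $b^0$, and put
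$$
\mathcal H=\overline{R(\mathcal F)}+\{w\in W:\|w\|\le\delta\}.
$$
Then $\mathcal H$ is compact and $U+\mathcal H\subset O$. By Fatou's lemma, $N$ is upper semicontinuous. Hence so is $\bar N(b)=\max_{g\in\mathcal H}N(b+g)$. We show that each open set $\{\bar N<1/j\}$ is dense in $U$.

For fixed $u\in O_i$, the set $\{x:u+\langle x,\cdot\rangle\in\Sigma_i\}$ is null. Indeed, by (3.2) it lies in the image of $E_i$ under the Lipschitz map $z\mapsto\operatorname{pr}_iz-z-\nabla u(\operatorname{pr}_iz)$.

Given $b\in U$ and a small $\alpha>0$, let $\vartheta$ be the first coordinate of $\theta_i$, and set
$$
x_i^k(\theta_i)=\alpha\big(\sin(k\vartheta),\sin(k^2\vartheta),\dots,\sin(k^{n_i}\vartheta)\big),\qquad
b_i^k=b_i+\langle x_i^k,\cdot\rangle .
$$
Apply the Riemann–Lebesgue lemma to trigonometric polynomials in the $n_i$ angles. It shows that the image of Lebesgue measure under $\theta_i\mapsto(\theta_i,x_i^k(\theta_i))$ converges weakly to $\operatorname{Leb}\otimes\omega$. Here $\omega$ is a product of arcsine laws, so it is absolutely continuous.

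Let $g^k\to g$ in $\mathcal H$ along a subsequence. The images of Lebesgue measure under $(b^k+g^k)_i$ then converge weakly to the image of $\operatorname{Leb}\otimes\omega$ under
$$
(\theta_i,x)\mapsto(b+g)_i(\theta_i)+\langle x,\cdot\rangle .
$$
By Fubini's theorem, the limit gives no mass to the closed set $\Sigma_i$. The portmanteau theorem gives $N(b^k+g^k)\to0$. Since $\mathcal H$ is compact, $\bar N(b^k)\to0$. This proves density, because $\alpha$ is arbitrary.

By Baire's theorem, we can now fix $b\in U$ such that every element of $b+\mathcal H$ is nondegenerate.

*Step 3: finite-dimensional reduction.* The map $F=I-(I-Q)K$ is injective and open on $O$, with a 2-Lipschitz inverse. On the open set $\{w'\in W:b+w'\in F(O)\}$, define the Lipschitz maps
$$
\chi(w')=F^{-1}(b+w'),\qquad\Phi(w')=w'-QK\chi(w')\in W .
$$
By Rademacher's theorem and the area formula, the points where $\Phi$ has no derivative or a singular derivative have a null image in $W$. Choose $w$ outside this image with $\|w\|<\delta$.

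Let $h-Kh=b+w$. Then $h\in b+\mathcal H$, so $h$ is nondegenerate. For $w'=w+QKh$ we have $\chi(w')=h$ and $\Phi(w')=w$. We claim that
$$
K_h'v=v\quad\Longrightarrow\quad v=0. \tag{3.4}
$$
Otherwise $u:=Qv=v-(I-Q)K_h'v$ is a nonzero element of $W$. The quotients
$$
\frac{\chi(w'+\varepsilon u)-h}{\varepsilon}=u+(I-Q)\frac{K\chi(w'+\varepsilon u)-Kh}{\varepsilon}
$$
lie in a compact set. By (3.3), each limit point $v'$ as $\varepsilon\downarrow0$ solves $v'=u+(I-Q)K_h'v'$. The unique solution is $v$. Thus the derivative of $\Phi$ at $w'$ in direction $u$ is $u-QK_h'v=0$. This contradicts the choice of $w$.

*Step 4: game $b+w$ satisfies (a).* Suppose it does not. Then there are $y^k$-equilibria $f^k$ and $\tilde y^k$-equilibria $g^k$ with
$$
y^k,\tilde y^k\to0,\qquad0<\varepsilon_k:=\|f^k-g^k\|\to0,\qquad\|y^k-\tilde y^k\|=o(\varepsilon_k).
$$
By (3.1) and Lemma 3.4(i), along a subsequence $f^k$ converges to an equilibrium $f^*$, and $(Rf^k-Rg^k)/\varepsilon_k\to v$ in $Y$. Put $h=Rf^*+b+w$. We have
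$$
f_i^k(\theta_i)=\beta_i\big((Rf^k+b+w)_i(\theta_i)+\langle y_i^k(\theta_i),\cdot\rangle\big),
$$
and likewise for $g^k$. The Lipschitz bound on $\beta_i$ gives $\|v\|\ge M/2$.

Since $\beta_i$ is $C^1$ near $h_i(\theta_i)$ for almost every $\theta_i$, we also have $(f^k-g^k)/\varepsilon_k\to B_h'v$ boundedly and almost everywhere. Lemma 3.4(ii) yields $v=K_h'v$, contrary to (3.4). As $\|b+w-b^0\|<2\delta$, condition (a) holds on a dense set.

*Step 5: openness and condition (b).* Let any game $b$ satisfy (a). A $y$-equilibrium $f$ of game $b'$ is a $\tilde y$-equilibrium of game $b$, where
$$
\tilde y_i(\theta_i)=y_i(\theta_i)+\nabla(b'-b)_i(f_i(\theta_i),\theta_i).
$$
If $\|b'-b\|\le\min\{\delta_0/2,1/(2\kappa_0)\}$, game $b'$ therefore satisfies (a) with constants $2\kappa_0$ and $\delta_0/2$. So (a) is an open condition.

Let $f^*$ be an equilibrium of game $b$, and put $h^*=Rf^*+b$. Suppose $h,h'$ are near $h^*$ and $h-Kh=h'-Kh'=b'$. Then $Bh$ and $Bh'$ are nearby equilibria of game $b'$. They coincide by (a), so $h=h'$. Thus $I-K$ is injective near $h^*$.

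We finish with three standard facts about the fixed point index of compact maps (Granas and Dugundji, 2003). First, local injectivity of $I-K$ makes the index of $K+b$ at $h^*$ odd, by Borsuk's theorem. Second, the maps $(R+b)\circ B$ and $B\circ(R+b)$ have the same index at corresponding fixed points. The latter map is the best-response map on $\mathcal C$. Third, an isolated fixed point with nonzero index is essential. This proves (b). ∎

## 4 Non-asymptotic convergence of BNE

### 4.1 Bounds for arbitrary beliefs

To compare the two models beyond first order, we need an expansion of the aleatoric gradient in the underlying law.

**Assumption 4.1.** Each $r_i$ is continuously differentiable in $a$. There is $L'$ with the following property. For every $f^*\in\mathcal E^*$, $i$ and $\theta_i$, some measurable $\phi:\Theta_{-i}\to\mathbb R^{n_i}$ with $|\phi|\le L'$ satisfies, for all $f$ and $P$,
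$$
\Big|\nabla D_i(f_i(\theta_i),f,\theta_i,P)-\int\phi\,d(P-P_*)\Big|
\le L'\|P-P_*\|_1\big(\|P-P_*\|_1+\|f-f^*\|\big). \tag{4.1}
$$

**Lemma 4.1.** *Assumption 4.1 holds for every smooth game and all its perturbations $b$.*

**Proof.** Let $P_t=P_*+t(P-P_*)$. Differentiating $\nabla r_i=\mathbb E_{P_t}[\ell'(c_i-s)\nabla c_i]$ and $\mathbb E_{P_t}\ell'(c_i-s)=1$ gives
$$
\frac{d}{dt}\nabla r_i=\int\phi_{a,f,P_t}\,d(P-P_*),\qquad
\phi_{a,f,P}=\ell'(c_i-s)\Big(\nabla c_i-\frac{\mathbb E_P[\ell''(c_i-s)\nabla c_i]}{\mathbb E_P\ell''(c_i-s)}\Big).
$$
For the expectation, take $\phi_{a,f,P}=\nabla c_i$. On compact intervals $\ell''$ is Lipschitz and bounded below. Hence $s$ and $\phi_{a,f,P}$ are bounded and Lipschitz in $(a,f,P)$, uniformly over types.

Integrating in $t$ proves (4.1) for every $f^*\in\mathcal F$, with $\phi=\phi_{f_i^*(\theta_i),f^*,P_*}$. By cash invariance, $b$ does not change $D_i$. ∎

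Define the conditional and marginal errors
$$
\delta_i^{\rm c}(\zeta)=\sup_{\theta_i}\|P_\zeta-P_*\|_1,\qquad
\delta_i^{\rm m}(\zeta)=\sup_{\theta_i}|l_\zeta-1| .
$$
The beliefs enter our bounds through three numbers:
$$
\sigma_1=\max_i\mathbb E_{\mu_i}\delta_i^{\rm c},\qquad
\sigma_2=\max_i\mathbb E_{\mu_i}(\delta_i^{\rm c}+\delta_i^{\rm m})^2,\qquad
\Pi=\max_i\sup_{|X|\le2L\delta_i^{\rm c}}\big\{\rho^{\rm ep}_{i,\mu_i}(X)-\mathbb E_{\mu_i}X\big\}.
$$

**Theorem 4.1.** *Let Assumption 2.1 hold and let the oracle game be stable. For all beliefs, the following hold.*

*(i) $\mathbb H(\mathcal E^{\rm R},\mathcal E^*)\le C(\sigma_1+\Pi)$.*

*(ii) $\mathbb H(\mathcal E^{\rm B},\mathcal E^*)\le C(\sigma_1+\sigma_2)$.*

*(iii) Under Assumption 4.1, $\mathbb H(\mathcal E^{\rm R},\mathcal E^{\rm B})\le C(\sigma_2+\Pi)$.*

**Proof.** Fix $i,f,\theta_i$ and write $\mathbb E=\mathbb E_{\mu_i}$.

*Part (i).* Put $X_a(\zeta)=D_i(a,f,\theta_i,P_\zeta)$ and $k(a)=\rho^{\rm ep}_{i,\mu_i}(X_a)-\mathbb EX_a$. Cash invariance gives
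$$
v_i^{\rm R}=v_i^*+\mathbb EX_a+k(a). \tag{4.2}
$$
We show that $k$ is $\Pi$-Lipschitz. If $t=|a-a'|\in(0,1]$, then
$$
X=X_a+\frac{X_{a'}-X_a}{t}
$$
satisfies $|X|\le2L\delta_i^{\rm c}$ and $X_{a'}=(1-t)X_a+tX$. The functional $\rho^{\rm ep}_{i,\mu_i}-\mathbb E$ is convex and nonnegative. Therefore
$$
k(a')\le(1-t)k(a)+t\Pi\le k(a)+t\Pi .
$$
Symmetry and subdivision of segments prove the claim. Now apply Lemma 3.3 with $\tau_{\rm R}=L\sigma_1+\Pi$.

*Part (ii).* We may assume $\sigma_2\le1/4$, so that $\mathbb El_\zeta\ge1/2$. With $\bar P=\mathbb EP_\zeta$,
$$
\nu-\bar P=\frac{\mathbb E[(l_\zeta-\mathbb El_\zeta)(P_\zeta-P_*)]}{\mathbb El_\zeta}.
$$
The Cauchy–Schwarz inequality gives
$$
\|\nu-\bar P\|_1\le2\sigma_2,\qquad\|\nu-P_*\|_1\le\sigma_1+2\sigma_2. \tag{4.3}
$$
Apply Lemma 3.3 with $\tau_{\rm B}=L(\sigma_1+2\sigma_2)$.

*Part (iii).* We may assume that $\sigma_2+\Pi$ is small. Since $\sigma_1^2\le\sigma_2$, the number $\tau=\tau_{\rm R}+\tau_{\rm B}$ satisfies $\tau^2\le C(\sigma_2+\Pi)$. By the first two parts, every element of $\mathcal E^{\rm R}$ or $\mathcal E^{\rm B}$ belongs to a pair $(f,f')\in\mathcal E^{\rm R}\times\mathcal E^{\rm B}$ lying within $C\tau$ of a common $f^*\in\mathcal E^*$.

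Apply Lemma 3.1 to the term $k$ in (4.2), with $u=\mathbb E\,r_i(\cdot,f,\theta_i,P_\zeta)$. The first-order conditions then show that $f$ is a $y$-equilibrium and $f'$ is a $y'$-equilibrium, where
$$
y_i(\theta_i)=\mathbb E\nabla D_i(f_i(\theta_i),f,\theta_i,P_\zeta)+e_i(\theta_i),\qquad
y_i'(\theta_i)=\nabla D_i(f_i'(\theta_i),f',\theta_i,\nu),
$$
and $|e_i(\theta_i)|\le\Pi$. Both $y$ and $y'$ have norm at most $\tau$.

Expand both by (4.1), with the same $\phi$. By (4.3),
$$
|y_i(\theta_i)-y_i'(\theta_i)|
\le\Big|\int\phi\,d(\bar P-\nu)\Big|+C(\sigma_2+\tau^2)+\Pi
\le C(\sigma_2+\Pi).
$$
Definition 3.1(a) transfers this bound to $\|f-f'\|$. ∎

**Remark 4.1.** Theorem 4.1 also applies under the statistical assumptions of [TX]. Their Assumptions 6.1, 6.3 and 6.5 give, for some $r\in(0,2]$,
$$
\mathbb E_{\mu_i}|\zeta-\zeta^*|^2=O_P(T^{-c_1}),\qquad
\delta_i^{\rm c}\le C|\zeta-\zeta^*|^r,\qquad
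\delta_i^{\rm m}\le C|\zeta-\zeta^*| .
$$
Since $\delta_i^{\rm c}\le2$, it follows that $\sigma_1=O_P(T^{-rc_1/2})$ and $\sigma_2=O_P(T^{-\min\{r,1\}c_1})$.

If the epistemic measures have bounded weights, so that $\rho^{\rm ep}_i(X)\le\bar\omega\,\mathbb E|X|$, then $\Pi=O(\sigma_1)$. The rates of their Theorems 6.1 and 6.2 then hold in every stable game. For the expectation and the entropic measure, $\Pi=O(\sigma_2)$. Part (iii) then doubles the exponent of their Corollary 6.1 whenever $r\le1$.

### 4.2 Finite-sample rates

From now on, $\mu_i$ is the posterior obtained from a prior $\mu_i^1$ and $T$ independent profiles $\theta^1,\dots,\theta^T$ with density $p(\cdot;\zeta^*)$. For $\epsilon\in(0,1)$, put $\lambda=\log(e/\epsilon)$. Constants in this subsection do not depend on $\epsilon$.

**Assumption 4.2.** The set $\mathcal Z\subset\mathbb R^d$ is bounded and $p$ is positive. For some $\kappa\ge1$, the following hold.

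(a) $|\log p(\theta;\zeta)-\log p(\theta;\zeta')|\le\kappa|\zeta-\zeta'|$ for all $\theta,\zeta,\zeta'$.

(b) $\|p(\cdot;\zeta)-p(\cdot;\zeta^*)\|_1\ge|\zeta-\zeta^*|/\kappa$ for all $\zeta$.

(c) Each prior has density at most $\kappa$, and $\mu_i^1\{|\zeta-\zeta^*|\le s\}\ge s^d/\kappa$ for $0<s\le1$.

A general epistemic measure is sensitive to posterior tails, so we need more than a second-moment bound. The next estimate is of a classical type (Ibragimov and Has'minskii, 1981). Its proof uses the square-root method of Walker et al. (2007).

**Lemma 4.2.** *Under Assumption 4.2, for each $T\ge1$, with probability at least $1-\epsilon$,*
$$
\mathbb E_{\mu_i}\exp\Big(\frac{T|\zeta-\zeta^*|^2}{C\lambda}\Big)\le2\qquad\text{for all }i. \tag{4.4}
$$

**Proof.** Let $\Lambda_t(\zeta)=\prod_{j\le t}p(\theta^j;\zeta)/p(\theta^j;\zeta^*)$. For $k\in\mathbb Z^d$, put
$$
\mathcal Z_k=\mathcal Z\cap\big(\zeta^*+T^{-1/2}(k+[0,1)^d)\big),\qquad
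I_{k,t}=\int_{\mathcal Z_k}\Lambda_t\,d\mu_i^1 .
$$
Discard cells of zero prior mass. Then $I_{k,t}/I_{k,t-1}=q(\theta^t)/p(\theta^t;\zeta^*)$, where $q$ is a mixture of densities from $\mathcal Z_k$ determined by the past. By (a) and (b),
$$
\|q-p(\cdot;\zeta^*)\|_1\ge T^{-1/2}(|k|/\kappa-C)_+ .
$$
Using $\int\sqrt{qp}\le\exp(-\|q-p\|_1^2/8)$ and conditioning successively, we obtain
$$
\mathbb E\sqrt{I_{k,T}}\le\sqrt\kappa\,T^{-d/4}\exp\big(-(|k|/\kappa-C)_+^2/8\big).
$$
Put
$$
U=\int e^{T|\zeta-\zeta^*|^2/(8\kappa^2)}\Lambda_T\,d\mu_i^1,\qquad V=\int\Lambda_T\,d\mu_i^1 .
$$
Subadditivity of the square root gives
$$
\mathbb E\sqrt U\le\sum_ke^{(|k|+\sqrt d)^2/(16\kappa^2)}\,\mathbb E\sqrt{I_{k,T}}\le CT^{-d/4}.
$$

For $|\zeta-\zeta^*|\le T^{-1/2}$, condition (a) gives
$$
\mathbb E\Lambda_T(\zeta)^{-1}\le\big(1+(e^{\kappa/\sqrt T}-1)^2\big)^T\le C .
$$
Restrict the integral $V$ to this ball. Jensen's inequality and (c) then yield $\mathbb EV^{-1}\le CT^{d/2}$. By Hölder's inequality,
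$$
\mathbb E(U/V)^{1/3}\le(\mathbb E\sqrt U)^{2/3}(\mathbb EV^{-1})^{1/3}\le C .
$$
Markov's inequality and a union bound give $U/V\le e^{C\lambda}$ for all players, with probability at least $1-\epsilon$. Jensen's inequality with the power $(\log2)/(C\lambda)$ gives (4.4). ∎

**Theorem 4.2.** *Let Assumptions 2.1 and 4.2 hold, and let the oracle game be stable. For every $T\ge1$ and $\epsilon\in(0,1)$, the following hold with probability at least $1-\epsilon$, simultaneously for all epistemic risk measures.*

*(i) The distances to the oracle equilibria satisfy*
$$
\mathbb H(\mathcal E^{\rm B},\mathcal E^*)\le C\sqrt{\lambda/T},\qquad
\mathbb H(\mathcal E^{\rm R},\mathcal E^*)\le C\sqrt{\lambda/T}+\pi_T(C\sqrt\lambda).
$$

*(ii) If Assumption 4.1 also holds, then*
$$
\mathbb H(\mathcal E^{\rm R},\mathcal E^{\rm B})\le\frac{C\lambda}{T}+\pi_T(C\sqrt\lambda).
$$

**Proof.** Work on the event (4.4). By Assumption 4.2(a), the joint and marginal density ratios lie between $e^{-\kappa|\zeta-\zeta^*|}$ and $e^{\kappa|\zeta-\zeta^*|}$. As $\mathcal Z$ is bounded, $\delta_i^{\rm c}+\delta_i^{\rm m}\le C|\zeta-\zeta^*|$. Hence
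$$
\sigma_1\le C\sqrt{\lambda/T},\qquad\sigma_2\le C\min\{1,\lambda/T\}.
$$

Let $|X|\le2L\delta_i^{\rm c}$ and put $X_0=X-\mathbb E_{\mu_i}X$. Then
$$
|X_0|\le8L,\qquad X_0^2\le C\big(|\zeta-\zeta^*|^2+\lambda/T\big).
$$
For $A=C\sqrt\lambda$ with $C$ large enough, we therefore have $|X_0|\le A$ and, by (4.4), $\mathbb E_{\mu_i}e^{TX_0^2/A^2}\le2$. Lemma A.1 and (2.1) imply $\Pi\le\pi_T(50A)$.

Now apply Theorem 4.1, using $C\pi_T(A)\le\pi_T(CA)$ for $C\ge1$. ∎

By Lemmas 2.1 and 4.1, both parts apply to all the generic games of Theorem 3.1.

## 5 Optimality of the rates

Consider two players with $\Theta_i=[-1,1]$, uniform priors on $\mathcal Z=[-\frac12,\frac12]$, and
$$
p(\theta;\zeta)=\tfrac14(1+\zeta\theta_1)(1+\zeta\theta_2),\qquad\zeta^*=0 .
$$
Assumption 4.2 holds. For part (b), note that the marginals are already at distance $|\zeta|/2$. Take the expectation as aleatoric measure, and let
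$$
\mathcal A_1=[1,5],\quad c_1=\tfrac12(a_1-3)^2+3a_1a_2,\qquad
\mathcal A_2=[-1,1],\quad c_2=\tfrac12(a_2-\theta_2)^2. \tag{5.1}
$$
This game is smooth and satisfies Proposition 3.1 with a nilpotent $\Gamma$. Write $\mu$ for the common posterior and $\bar\zeta$ for its mean. In this section, constants may depend on $\epsilon$.

**Lemma 5.1.** *Fix $\epsilon\in(0,\frac12)$. For all large $T$, the following hold.*

*(i) With probability at least $1-\epsilon$, we have $|\bar\zeta|\le C/\sqrt T$, the posterior density of $\zeta-\bar\zeta$ is at least $c\sqrt Te^{-10Tx^2}$ on $|x|\le\frac14$, and $cG_T\le_{\rm cx}\zeta-\bar\zeta$.*

*(ii) With probability at least $\frac12-\epsilon$, these properties hold together with $\bar\zeta\ge c/\sqrt T$.*

**Proof.** *Part (i).* The log-likelihood is $\sum_{j\le2T}\log(1+\zeta x_j)$, with $x_j$ independent and uniform on $[-1,1]$. Put $S=T^{-1/2}\sum_jx_j$. With probability at least $1-\epsilon/2$, we have $|S|\le C$ and $\sum_jx_j^2\ge T/2$.

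On this event, the second derivative of the log-likelihood lies in $[-8T,-2T/9]$. The posterior density therefore lies between $c\sqrt Te^{-5T\zeta^2}$ and $C\sqrt Te^{-T\zeta^2/10}$ on $\mathcal Z$. This proves the first two claims.

The density bound lets us write the law of $\zeta-\bar\zeta$ as a mixture. One component is the law of $G_T/5$, with a fixed weight $w>0$, and the other is necessarily centered. For convex $\varphi$, Jensen's inequality gives
$$
\mathbb E_\mu\varphi(\zeta-\bar\zeta)\ge w\,\mathbb E\varphi(G_T/5)+(1-w)\varphi(0)\ge\mathbb E\varphi(wG_T/5).
$$

*Part (ii).* At $\zeta=u/\sqrt T$, the log-likelihood is $Su-u^2/3+o_P(1)$, locally uniformly in $u$. The upper density bound controls the tails, so $\sqrt T\bar\zeta=\frac32S+o_P(1)$. Finally, $S$ converges in law to $N(0,\frac23)$. ∎

**Theorem 5.1.** *Consider game (5.1) and fix $\epsilon\in(0,\frac12)$. There are $c>0$ and $T_0$ such that the following hold for all $T\ge T_0$ and every epistemic measure $\rho=\rho_1^{\rm ep}$.*

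*(i) With probability at least $1-\epsilon$,*
$$
\mathbb H(\mathcal E^{\rm R},\mathcal E^{\rm B})\ge c/T+\rho(cG_T).
$$

*(ii) With probability at least $\frac12-\epsilon$,*
$$
\mathbb H(\mathcal E^{\rm B},\mathcal E^*)\ge c/\sqrt T,\qquad
\mathbb H(\mathcal E^{\rm R},\mathcal E^*)\ge c/\sqrt T+\rho(cG_T).
$$

**Proof.** Player 2 chooses $\theta_2$ in every model, so $r_1(a,f,\theta_1,P_\zeta)=\frac12(a-3)^2+a\zeta$. The oracle action of player 1 is $3$. Since $l_\zeta=1+\zeta\theta_1$, its BPD strategy is
$$
f_1^{\rm B}(\theta_1)=3-\bar\zeta-\frac{\theta_1\operatorname{Var}_\mu\zeta}{1+\theta_1\bar\zeta}.
$$

Its RABL objective is $\frac12(a-3)^2+a\bar\zeta+\psi(a)$, where $\psi(a)=\rho_\mu(a(\zeta-\bar\zeta))$. The function $\psi$ is convex and 1-Lipschitz on $\mathbb R$, with $\psi(0)=0$. The unconstrained minimizer is $a^{\rm R}=3-\bar\zeta-g$ for some $g\in\partial\psi(a^{\rm R})$. It lies in $[\frac32,\frac92]$, so it is feasible.

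On the event of Lemma 5.1(i), convexity and (2.1) give
$$
g\ge\frac{\psi(a^{\rm R})}{a^{\rm R}}\ge\psi(1)\ge\rho(cG_T),\qquad\operatorname{Var}_\mu\zeta\ge\frac cT .
$$
Part (i) follows from $f_1^{\rm B}(-1)-a^{\rm R}=g+\operatorname{Var}_\mu\zeta/(1-\bar\zeta)$. Part (ii) follows from Lemma 5.1(ii), since $3-f_1^{\rm B}(0)=\bar\zeta$ and $3-a^{\rm R}=\bar\zeta+g$. ∎

Theorems 4.2 and 5.1, together with Lemma A.2, give the following exact worst-case orders.

| Epistemic risk measure | RABL to oracle | RABL to BPD |
|---|---|---|
| Expectation or entropic | $T^{-1/2}$ | $T^{-1}$ |
| Power OCE of Lemma A.2(ii), $1<p<2$ | $T^{-1/2}$ | $T^{-p/2}$ |
| CVaR at a level in $(0,1)$ | $T^{-1/2}$ | $T^{-1/2}$ |
| Coherent measure of Lemma A.2(iv), $0<q<\frac12$ | $T^{-q}$ | $T^{-q}$ |

Thus every exponent in $(0,1]$ occurs for the discrepancy. By Lemma A.2(iii), the expectation is the only coherent epistemic measure whose worst-case discrepancy is $o(T^{-1/2})$.

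We next show that Assumption 4.1 cannot be omitted.

**Proposition 5.1.** *For every $\alpha\in(0,1)$ there is a stable game satisfying Assumptions 2.1 and 4.2, with the expectation as epistemic measure, such that for each $\epsilon\in(0,\frac12)$ and all large $T$,*
$$
\mathbb H(\mathcal E^{\rm R},\mathcal E^{\rm B})\ge cT^{-(1+\alpha)/2}
$$
*with probability at least $1-\epsilon$.*

**Proof.** In (5.1), take $\rho_1^{\rm al}=\mathrm{CVaR}_{1/2}$ and replace $c_1$ by $\frac12(a_1-3)^2+a_1g(\theta_2)$, where $g(x)=\operatorname{sign}(x)|x|^\alpha$. Lemma 2.1 and Proposition 3.1 apply. We have $r_1=\frac12(a-3)^2+aV(\zeta)$, where
$$
V(\zeta)=\min_s\Big\{s+\int_{-1}^1(g(x)-s)_+(1+\zeta x)\,dx\Big\}
$$
is concave. At $\theta_1=0$ we have $\nu=P_{\bar\zeta}$, so the two actions differ by $V(\bar\zeta)-\mathbb E_\mu V(\zeta)$.

The minimizer is $s=g(m)$, where the median $m=m(\zeta)$ solves $2m=\zeta(1-m^2)$. Thus $|m|\le|\zeta|/2$ and $m'\ge\frac13$. The envelope theorem gives $V'(\zeta)=\int_m^1(g(x)-g(m))x\,dx$. For $\zeta\ne0$,
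$$
V''(\zeta)=-\tfrac12g'(m)m'(1-m^2)\le-c|\zeta|^{\alpha-1}.
$$
So $V$ is $cT^{(1-\alpha)/2}$-strongly concave on $|\zeta|\le C/\sqrt T$. Subtract the tangent at $\bar\zeta$ and use Lemma 5.1(i) to obtain
$$
V(\bar\zeta)-\mathbb E_\mu V
\ge cT^{(1-\alpha)/2}\,\mathbb E_\mu\big[(\zeta-\bar\zeta)^2\mathbf 1_{\{|\zeta-\bar\zeta|\le T^{-1/2}\}}\big]
\ge cT^{-(1+\alpha)/2}.
$$
∎

**Remark 5.1.** Stability cannot be omitted either. With the same type family, take risk-neutral players with $\mathcal A_i=[-1,1]$ and $c_i=\frac12(a_i-a_j)^2+a_i\theta_j$, where $j\ne i$. Every common constant action is an oracle equilibrium. Whenever $\bar\zeta\ne0$, the only BNE-RABL has both players choose $-\operatorname{sign}\bar\zeta$. Hence $\mathbb H(\mathcal E^{\rm R},\mathcal E^*)=2$.

## 6 Application in price competition

The linear-demand model of [TX, Section 7] has interval action sets and losses
$$
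c_i=-(p_i-\theta_i)\Big(A_i-b_ip_i+\sum_{j\ne i}d_{ij}p_j\Big),\qquad b_i>0,
$$
where $p_i$ now denotes a price. With entropic aleatoric measures of parameters $\gamma_i$, this game is smooth. The sufficient condition in their Proposition 7.1(ii) restricts the sizes of $d_{ij}$ and $\gamma_i$. Theorem 3.1 gives stability for all values of these parameters, after an arbitrarily small generic perturbation of each firm's own loss.

Their numerical instance needs no perturbation. It has $A_i=3.8$, $b_i=1.5$, $d_{ij}=1$ and $\gamma_i=0.1$, with prices in $[1,3]$ and types in $[0.5,1.5]$. Here $\sup|\nabla c_i|=6.05$. Their Proposition 7.1(ii) gives the hypothesis of Proposition 3.1 with
$$
\Gamma_{12}=\Gamma_{21}=\frac{1+0.1\cdot6.05\cdot2.5}{3}=0.8375<1 .
$$

Their truncated Gaussian laws form an exponential family in $\zeta\in[0.5,1.5]$, with the bounded statistic $\theta_1+\theta_2$. This gives Assumptions 2.1(c) and 4.2(a). The mean of the statistic has a derivative bounded away from zero, which gives 4.2(b). The truncated Gaussian priors satisfy 4.2(c).

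The epistemic measure is the expectation, so $\pi_T=0$. Theorem 4.2(ii) therefore gives, for every $T\ge1$,
$$
\|f^{\rm RABL}-f^{\rm BPD}\|\le\frac{C\log(e/\epsilon)}{T}
$$
with probability at least $1-\epsilon$. This proves the faster decay suggested by their experiment, where the reported discrepancy falls from about $2\times10^{-2}$ at $T=1$ to about $8\times10^{-5}$ at $T=500$.

## 7 Concluding remarks

Under Assumption 4.1, the two models share their first-order estimation error. Their discrepancy is bounded by a second-order term and the epistemic risk premium, and both terms are needed. The rates do not require a unique equilibrium, and they hold for generic smooth games.

The lower bounds are worst-case statements, so particular games may converge faster. Without dominance, the constants depend on $\kappa_0$ and $\delta_0$, which Theorem 3.1 does not estimate. We leave open whether stability is also generic for nonsmooth aleatoric measures such as CVaR.

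## Appendix A. Auxiliary results

The first lemma is a truncated, one-dimensional version of the convex-order comparison between sub-Gaussian and Gaussian variables; see van Handel (2025) and Davis and Power (2026).

**Lemma A.1.** *If $T\ge1$, $\mathbb EX=0$, $|X|\le A$ and $\mathbb Ee^{TX^2/A^2}\le2$, then $X\le_{\rm cx}50AG_T$.*

**Proof.** Take $A=1$. The means agree and the hypotheses also hold for $-X$. It therefore suffices to prove $\mathbb E(X-u)_+\le\mathbb E(50G_T-u)_+$ for $0\le u\le1$. First,
$$
\mathbb E(X-u)_+\le\int_u^\infty2e^{-Tx^2}dx\le\sqrt{\pi/T}\,e^{-Tu^2}.
$$
The density of $G_T$ is at least $\sqrt{T/(2\pi)}\,e^{-Tx^2/2}$ on $[-1,1]$. Hence
$$
\mathbb E(50G_T-u)_+
\ge50\int_0^{1/(2\sqrt T)}x\sqrt{\frac T{2\pi}}\,e^{-T(x+u/2)^2/2}dx
\ge\frac{50e^{-1/4}}{8\sqrt{2\pi T}}\,e^{-Tu^2/4}.
$$
The claim follows because $50e^{-1/4}/(8\sqrt{2\pi})>\sqrt\pi$. ∎

**Lemma A.2.** *Fix $A>0$. As $T\to\infty$, the following hold, with constants that may depend on $A$ and $\rho$.*

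*(i) For the expectation and the entropic measure, $\rho(AG_T)=O(T^{-1})$.*

*(ii) Let $1<p<2$, and let $\rho$ be the OCE with $\ell(x)=x+|x|^p/p$ for $x\ge-1$ and $\ell(x)=\ell(-1)$ otherwise. Then $\rho(AG_T)\asymp T^{-p/2}$.*

*(iii) Every coherent $\rho$ other than the expectation has $\rho(AG_T)\gtrsim T^{-1/2}$. For CVaR at a level in $(0,1)$, this is the exact order.*

*(iv) Let $0<q<\frac12$ and $w(u)=(\log(e/u))^{-q}$. The coherent measure*
$$
\rho(X)=\sup_{0<u\le1}\big\{(1-w(u))\mathbb EX+w(u)\,\mathrm{CVaR}_{1-u}(X)\big\}
$$
*has $\rho(AG_T)\asymp T^{-q}$.*

**Proof.** *Part (i).* Use $\mathbb EG_T=0$, $\mathbb EG_T^2\le1/T$ and $e^x=1+x+O(x^2)$ on bounded intervals.

*Part (ii).* We have $\min\{|x|,1\}^p/p\le\ell(x)-x\le|x|^p/p$. Taking $s=0$ gives the upper bound. The density of $G_T$ is $O(\sqrt T)$, so for every $s$ we have $|AG_T-s|\gtrsim T^{-1/2}$ with probability at least $\frac12$. This gives the lower bound.

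*Part (iii).* Let $\xi=\operatorname{sign}G_T$. Conditioning on $\xi$ and using (2.1) gives $\rho(G_T)\ge\mathbb E|G_T|\,\rho(\xi)$. Every bounded centered $X$ satisfies $X\le_{\rm cx}\|X\|_\infty\xi$, so $\rho(\xi)=0$ would force $\rho=\mathbb E$. Finally, $\mathbb E|G_T|\asymp T^{-1/2}$ and $\mathrm{CVaR}_\beta(X)\le\mathbb E|X|/(1-\beta)$.

*Part (iv).* The bound $\mathbb Ee^{tG_T}\le e^{t^2/(2T)}$ and Jensen's inequality give
$$
\mathrm{CVaR}_{1-u}(G_T)\le\min\big\{1,\sqrt{2\log(1/u)/T}\big\}.
$$
Hence $\rho(G_T)\le(2/T)^q$. For the lower bound, take $u=\mathbb P(G_T\ge\frac12)\gtrsim e^{-T/2}$. Then $w(u)\gtrsim T^{-q}$ and $\mathrm{CVaR}_{1-u}(G_T)\ge\frac12$. ∎

## References

Ben-Tal, A. and Teboulle, M. (2007). An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance* 17, 449–476.

Davis, D. and Power, S. (2026). The sharp one-dimensional convex sub-Gaussian comparison constant. arXiv:2604.03170.

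Föllmer, H. and Schied, A. (2011). *Stochastic Finance*, 3rd ed. De Gruyter.

Fort, M. K. (1950). Essential and non essential fixed points. *American Journal of Mathematics* 72, 315–322.

Granas, A. and Dugundji, J. (2003). *Fixed Point Theory*. Springer.

Harsanyi, J. C. (1967). Games with incomplete information played by "Bayesian" players, I. *Management Science* 14, 159–182.

Harsanyi, J. C. (1973). Oddness of the number of equilibrium points: a new proof. *International Journal of Game Theory* 2, 235–250.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Jouini, E., Schachermayer, W. and Touzi, N. (2006). Law invariant risk measures have the Fatou property. *Advances in Mathematical Economics* 9, 49–71.

Meirowitz, A. (2003). On the existence of equilibria to Bayesian games with non-finite type and action spaces. *Economics Letters* 78, 213–218.

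Robinson, S. M. (1980). Strongly regular generalized equations. *Mathematics of Operations Research* 5, 43–62.

Segal, U. and Spivak, A. (1990). First order versus second order risk aversion. *Journal of Economic Theory* 51, 111–125.

Smale, S. (1965). An infinite dimensional version of Sard's theorem. *American Journal of Mathematics* 87, 861–866.

Su, Z. and Xu, H. (2025). Existence and uniqueness theorem of continuous and monotone Bayesian Nash equilibrium and stability analysis. arXiv:2511.15457.

[TX] Tao, Y. and Xu, H. (2026). Risk-averse Bayesian games with an unknown type distribution: Bayesian learning, equilibrium analysis, and finite-sample guarantees. arXiv:2609.08274.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

Walker, S. G., Lijoi, A. and Prünster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *Annals of Statistics* 35, 738–746.

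Wu, D., Zhu, H. and Zhou, E. (2018). A Bayesian risk approach to data-driven stochastic optimization: formulations and asymptotics. *SIAM Journal on Optimization* 28, 1588–1612.
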